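# A Short Proof That the Bethe Hessian Counts the Communities of a Sparse Network

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The main theorem of Hwang, Xu, Chatterjee, and Bhattacharyya (2023) gives an interval of parameters $\zeta$ for which the Bethe Hessian $\mathbf H_\zeta$ of a sparse degree-corrected block model has as many negative eigenvalues as the model has communities. We give a short, self-contained proof. It consists of one second moment estimate for non-backtracking walks, Markov's inequality, and elementary linear algebra. The conclusion holds simultaneously in $\zeta$, with a smaller failure probability than the original, and the number of communities may grow. The original argument assumes $\zeta=\omega(\sqrt{Nb_{\max}})$, where $N$ is the number of nodes and $b_{\max}$ is the largest connection probability. Here $\zeta\ge(1+\varepsilon)\sqrt{Nb_{\max}}$ suffices. The printed statement omits this hypothesis and needs two other clarifications, and we show by counterexample that it is false without them.

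**KEYWORDS**: Bethe Hessian; Degree-corrected block model; Non-backtracking walks; Number of communities; Sparse networks

## 1. Introduction

Most methods for partitioning a network take the number of communities $K$ as an input, so $K$ has to be estimated first. Saade, Krzakala, and Zdeborová (2014) proposed counting the negative eigenvalues of the Bethe Hessian $\mathbf H_\zeta$, a symmetric matrix built from the adjacency matrix, the degrees, and a scalar $\zeta$. Le and Levina (2022) proved consistency of this count when the expected degrees are $\omega(\log N)$.

Sparser networks are harder because neither the degrees nor the adjacency matrix concentrate. Hwang et al. (2023, Theorem 3.3) addressed the sub-logarithmic regime for the degree-corrected block model (DCBM), allowing unequal expected degrees and growing $K$. Stephan and Zhu (2025) and Dong and McKenzie (2026a) later reached bounded degrees for the stochastic block model (SBM) with a common expected degree. Each of these analyses imports a substantial theorem on sparse random matrices. *The purpose of this article is to prove the theorem of Hwang et al. without any such input.*

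The article makes three contributions.

- We show from first principles that, above a square-root threshold, the number of negative eigenvalues of $\mathbf H_\zeta$ is the number of population eigenvalues exceeding $\zeta$, unless $\zeta$ is extremely close to one of them (Theorem 3.4).
- We deduce the theorem of Hwang et al., up to and including the upper endpoint of their interval, with failure probability $N^{-1/3}$ (Theorem 3.5).
- We identify three points at which the printed statement cannot be read literally, and give a counterexample for each (Remark 1).

Section 2 describes the model and earlier proofs. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the complete proofs, and Appendix B contains the counterexamples.

## 2. Preliminaries

### 2.1. Notation

We write $[N]=\{1,\dots,N\}$, and all limits are taken as $N\to\infty$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For symmetric matrices, $\mathbf X\preceq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite. The number of negative eigenvalues of $\mathbf X$ is $n_-(\mathbf X)$.

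### 2.2. Network Generative Model

Node $i$ has a label $z_i\in[K]$ and a degree parameter $\psi_i\in(0,1]$. We condition on the labels throughout. The communities $C_k=\{i:z_i=k\}$ are nonempty, and $\max_{i\in C_k}\psi_i=1$. They are *balanced* if all have size $\Theta(N/K)$.

The $K\times K$ matrix $\mathbf B$ of connection probabilities is positive definite. Its largest entry is $b=b_{\max}$, and its smallest eigenvalue is $\lambda b$. Put
$$Q_{ij}=\psi_i\psi_jB_{z_iz_j}\qquad(i,j\in[N]).$$
Then $\mathbf Q$ is positive semidefinite of rank $K$. We denote its nonzero eigenvalues by $\mu_1\ge\dots\ge\mu_K$.

The adjacency matrix $\mathbf A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(Q_{ij})$, $i<j$, are independent. Let
$$\mathbf P=\mathbb E\mathbf A=\mathbf Q-\operatorname{diag}(\mathbf Q),\qquad \mathbf W=\mathbf A-\mathbf P.$$
The expected degrees $d_i=\sum_jP_{ij}$ are assumed positive, with extremes $d_{\min}$ and $d_{\max}$. The largest observed degree is $\Delta$. We work in the sparse regime
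$$d:=Nb=\omega(1),\qquad d=o(\log N).$$

Finally, $\rho$ denotes any sequence with $\rho\ge\mu_1$ and $\rho\to\infty$. Since the entries of $\mathbf Q$ lie in $[0,b]$, the choice $\rho=d$ is always allowed.

### 2.3. The Bethe Hessian Matrix

With $\mathbf D$ the diagonal matrix of observed degrees, the Bethe Hessian is
$$\mathbf H_\zeta=(\zeta^2-1)\mathbf I+\mathbf D-\zeta\mathbf A,\qquad\zeta>1.$$
We also use its weighted version (Saade, Krzakala, and Zdeborová 2014). Let $\mathbf X$ be symmetric, with zero diagonal and entries in $[-1,1]$. For $0\le t<1$, define
$$\mathbf M_t(\mathbf X)_{ii}=1+\sum_{j}\frac{t^2X_{ij}^2}{1-t^2X_{ij}^2},\qquad \mathbf M_t(\mathbf X)_{ij}=-\frac{tX_{ij}}{1-t^2X_{ij}^2}\quad(i\ne j).\tag{1}$$
Then $\mathbf M_{1/\zeta}(\mathbf A)=\mathbf H_\zeta/(\zeta^2-1)$. We abbreviate $\mathbf M_t=\mathbf M_t(\mathbf W)$.

### 2.4. Review of Other Proofs

Hwang et al. (2023) pass from $\mathbf H_\zeta$ to a normalized Laplacian and appeal to its concentration. As Stephan and Zhu (2025) describe, this route rests on Le, Levina, and Vershynin (2017), whose proof uses Grothendieck–Pietsch factorization and an iterated decomposition of the graph.

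A second route is taken by Mohanty, Raghavendra, and Wu (2024), Stephan and Zhu (2025), and Dong and McKenzie (2026a); see Dong and McKenzie (2026b) for eigenvectors. It bounds $n_-(\mathbf H_\zeta)$ from above through the Ihara–Bass formula and the theory of the non-backtracking spectrum begun by Bordenave, Lelarge, and Massoulié (2018). The lower bound needs a separate construction of test vectors. These results reach bounded degrees, but they concern the SBM with a common expected degree.

The work closest to ours in method is Benaych-Georges, Bordenave, and Knowles (2020), who bound the norm of a centered sparse matrix. We borrow three ideas from it:

- the change of variables in their Lemma 4.1, which goes back to Watanabe and Fukumizu (2009);
- the continuity argument in their Proposition 4.2;
- the counting of walks after suppressing vertices of degree two, which they trace to Friedman (2008).

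Alt, Ducatez, and Knowles (2021) use related ideas to compare $\mathbf W$ with the degree matrix. Treating a low-rank signal through the inverse of the noise part is also standard (Benaych-Georges and Nadakuditi 2011).

What we add is the observation that one count of pairs of walks, *with all four endpoints free*, settles both bounds on $n_-(\mathbf H_\zeta)$. No graph decomposition, local limit, test vector, or spectral theory of non-symmetric matrices is then needed. We do not assume any result from the papers above.

## 3. Theoretical Results on the Bethe Hessian Matrices

We proceed through three lemmas, of which the first two are deterministic. The first splits the Bethe Hessian into noise and signal. The observed degrees are kept inside the noise term $\mathbf M_t$, so they need not concentrate.

**Lemma 3.1.** If $\zeta\ge4$ and $t=1/\zeta$, then
$$\Big\|\frac{\mathbf H_\zeta}{\zeta^2-1}-(\mathbf M_t-t\mathbf Q)\Big\|\le b(1+2\Delta+2d).$$

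Next we invert $\mathbf M_t$ approximately. A *walk* of length $m$ will always mean a non-backtracking walk in the complete graph. This is a sequence $\gamma=(\gamma_0,\dots,\gamma_m)$ in $[N]$ with $\gamma_{r+1}\ne\gamma_r$ and $\gamma_{r+1}\neq\gamma_{r-1}$. Its weight is
$$w(\gamma)=\prod_{r=1}^mW_{\gamma_{r-1}\gamma_r}.$$

We collect these weights in two matrices. The $(i,j)$ entry of the $N\times N$ matrix $\mathbf W_m$ is the total weight of the walks of length $m$ from $i$ to $j$, with $\mathbf W_0=\mathbf I$. The $(i,(j,j'))$ entry of the $N\times N(N-1)$ matrix $\mathbf R_m$ is the total weight of the walks of length $m$ that start at $i$ and end with the step from $j$ to $j'$.

**Lemma 3.2.** Let $\ell\ge1$, $0\le t\le1/2$, and $\mathbf G_t=\sum_{m=0}^{\ell-1}t^m\mathbf W_m$. Then
$$\|\mathbf I-\mathbf G_t\mathbf M_t\|\le2\sqrt N\,t^\ell\|\mathbf R_\ell\|.$$

The third lemma is the second moment estimate.

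**Lemma 3.3.** If $\ell=O(\log N)$, then uniformly in $1\le m\le\ell$,
$$\sum_{\gamma,\gamma'}\big|\mathbb E[w(\gamma)w(\gamma')]\big|\le N^{1+o(1)}\rho^m,$$
where the sum runs over all pairs of walks of length $m$.

Together, Lemmas 3.2 and 3.3 show that $\mathbf M_t$ is positive definite and that $\mathbf Q^{1/2}\mathbf M_t^{-1}\mathbf Q^{1/2}$ is close to $\mathbf Q$. This determines the inertia of $\mathbf M_t-t\mathbf Q$. Write $\nu(x)=|\{k:\mu_k>x\}|$.

**Theorem 3.4.** Fix $\varepsilon>0$. For all large $N$, with probability at least $1-N^{-1/3}$,
$$\nu\big((1+N^{-1/5})\zeta\big)\le n_-(\mathbf H_\zeta)\le\nu\big((1-N^{-1/5})\zeta\big)\qquad\text{for all }\zeta\ge(1+\varepsilon)\sqrt\rho.$$

To state the theorem of Hwang et al. (2023), put
$$N_k=\sum_{i\in C_k}\frac{\psi_i^2}{d_i},\qquad\beta=b\lambda d_{\min}\min_kN_k.$$
Their *oracle interval* has endpoints $\frac12\big(\beta\pm\sqrt{\beta^2+4-4d_{\min}}\big)$. We include the endpoints and write it as
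$$\mathcal I=\{\zeta:\zeta^2-\beta\zeta+d_{\min}-1\le0\}.$$

**Theorem 3.5.** Consider the DCBM of Section 2.2, with $K$ allowed to depend on $N$, and fix $\varepsilon>0$.

(a) For all large $N$, with probability at least $1-N^{-1/3}$, the matrix $\mathbf H_\zeta$ has exactly $K$ negative eigenvalues simultaneously for all $\zeta\in\mathcal I$ with $\zeta\ge(1+\varepsilon)\sqrt\rho$. For every such $\zeta$ and every $\delta\in(0,3/2)$, this probability is at least
$$1-\exp\big[-(\zeta/\sqrt{Nb_{\max}})^{3/2-\delta}\big].\tag{2}$$
In particular, taking $\rho=d$ covers every $\zeta\in\mathcal I$ with $\zeta=\omega(\sqrt{Nb_{\max}})$.

(b) Suppose that the communities are balanced and that
$$\lambda=\omega\Big(\frac K{\sqrt{Nb_{\max}}}\cdot\frac{d_{\max}}{d_{\min}}\Big).\tag{3}$$
Suppose also that either $d_{\max}/d_{\min}=\Theta(1)$ or
$$\min_k\sum_{i\in C_k}\psi_i^2=\Theta(N/K).\tag{4}$$
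Then $\beta=\omega(\sqrt{Nb_{\max}})$ and $\mathcal I$ is nonempty. Part (a) applies to every $\zeta=\Theta(\beta)$ in $\mathcal I$, including the whole upper half of $\mathcal I$, and (2) is $1-o(1)$ there.

**Remark 1.** Theorem 3.5 makes three points explicit. The printed Theorem 3.3 of Hwang et al. (2023) is false if any one of them is ignored.

1. *A lower bound on $\zeta$.* The hypothesis $\zeta=\omega(\sqrt{Nb_{\max}})$ appears in their Lemma 3.2 and is invoked in the remark after their theorem, but it is absent from the theorem itself. Our hypothesis is weaker. Example B.1 shows that (2) can fail if no such hypothesis is made.
2. *The meaning of $N_K$.* They write $N_K$ in place of $\min_kN_k$, having ordered the communities by size. Example B.2 shows that the minimum is needed. For the SBM, our proof covers both readings.
3. *The scale of the degree parameters.* Condition (4) holds for balanced communities whenever the $\psi_i$ are bounded below. Example B.3 shows that (3) alone does not make (2) tend to one. Part (a) needs neither (3) nor (4).

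**Remark 2.** Because Theorem 3.4 is simultaneous in $\zeta$, it also applies to a data-dependent choice of $\zeta$. If $\mu_1\to\infty$, it shows that $\zeta=(1+\varepsilon)\sqrt{\mu_1}$ recovers $K$ whenever $\mu_K\ge(1+2\varepsilon)\sqrt{\mu_1}$. Up to $\varepsilon$, this is the Kesten–Stigum condition.

## 4. Discussion

The proof is short for two reasons. First, we center $\mathbf A$ inside the nonlinear formula (1), which costs only $N^{-1+o(1)}$ in norm. Crude Frobenius bounds are then enough. Second, since $\rho\to\infty$, walks that wind around small dense subgraphs cost only factors $N^{o(1)}$ in Lemma 3.3. They do not have to be removed beforehand, as they do at bounded degree.

We make no claim for $\zeta<(1+\varepsilon)\sqrt\rho$. Example B.1 shows that the count can be wrong near the lower end of $\mathcal I$. At the square root of the mean degree, Dong and McKenzie (2026a) report numerical evidence of an extra negative eigenvalue with probability bounded away from zero. Determining the count between these two places would require a different argument.

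## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Let $f(u)=u^2/(1-u^2)$ and $h(u)=u^3/(1-u^2)$. By (1), $\mathbf M_t(\mathbf X)=\mathbf I-t\mathbf X+\mathbf F(\mathbf X)$, where $\mathbf F(\mathbf X)$ has diagonal entries $\sum_jf(tX_{ij})$ and off-diagonal entries $-h(tX_{ij})$. The matrix to be bounded is therefore
$$t\operatorname{diag}(\mathbf Q)+\mathbf F(\mathbf A)-\mathbf F(\mathbf W).$$

On $[-1/4,1/4]$, both $f$ and $h$ are 1-Lipschitz and are at most $2u^2$ in absolute value. Hence each neighbor of $i$ contributes at most $2b$ to the $i$th absolute row sum, and each non-neighbor contributes at most $2b^2$. The norm of a symmetric matrix is at most its largest absolute row sum, which here is at most $b+2b\Delta+2Nb^2$. ∎

### A.2. Proof of Lemma 3.2

Let $\mathbf x$ be a unit vector and $\mathbf v=\mathbf M_t\mathbf x$. For $i\ne j$, set
$$y_{ij}=\frac{x_j-tW_{ij}x_i}{1-t^2W_{ij}^2}.$$
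Then $\|\mathbf y\|\le\sqrt N(1+t)/(1-t^2)\le2\sqrt N$. Definition (1) says that
$$x_i=v_i+t\sum_{j\ne i}W_{ij}y_{ij}.\tag{5}$$
Direct substitution gives $y_{ij}=x_j-tW_{ji}y_{ji}$. Applying (5) to $x_j$, we get
$$y_{ij}=v_j+t\sum_{j'\ne i,j}W_{jj'}y_{jj'}.\tag{6}$$
Substituting (6) into (5) a total of $\ell-1$ times yields $\mathbf x=\mathbf G_t\mathbf v+t^\ell\mathbf R_\ell\mathbf y$. Thus $(\mathbf I-\mathbf G_t\mathbf M_t)\mathbf x=t^\ell\mathbf R_\ell\mathbf y$, and the bound follows. ∎

### A.3. Proof of Lemma 3.3

Let $U$ be the graph formed by the vertices and edges of $\gamma$ and $\gamma'$, and let $a$ be its number of edges. The expectation vanishes unless every edge is traversed at least twice in total, so we consider only such pairs. Then $a\le m$. Since $\mathbb E|W_{ij}|^r\le\mathbb EW_{ij}^2\le Q_{ij}$ for $r\ge2$,
$$\big|\mathbb E[w(\gamma)w(\gamma')]\big|\le\prod_{\{i,j\}\in E(U)}Q_{ij}.\tag{7}$$

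*Structure of $U$.* Call a vertex a *junction* if it is an endpoint of one of the walks or has degree at least three in $U$. Because the walks do not backtrack, all other vertices have degree two. The junctions cut $U$ into *segments*: paths, possibly closed, with junctions at their ends and none inside. Each walk is a concatenation of whole segments.

Let there be $J$ junctions and $s$ segments, and put
$$g=s-J+1=a-|V(U)|+1.$$
We claim that
$$g\ge0\qquad\text{and}\qquad s\le3g+5.\tag{8}$$
The first inequality is clear if $U$ is connected. Otherwise each of its two components is traced by a single walk that repeats an edge. A non-backtracking walk in a tree cannot repeat an edge, so both components contain cycles and $a\ge|V(U)|$.

For the second inequality, every junction has degree at least one, and at most four have degree below three. Hence $2s\ge3J-8=3s-3g-5$.

*Counting.* Fix $g$ and $s$, and hence $J$. A pair of walks is determined by the following data.

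1. *The junctions.* There are at most $N^J$ choices.

2. *The ordered ends and the length $a_\sigma$ of each segment $\sigma\in[s]$.* There are at most $(J^2m)^s$ choices. They determine $a=\sum_\sigma a_\sigma$.

3. *The sequence of oriented segments followed by each walk.* If segment $\sigma$ is traversed $n_\sigma\ge2$ times in total, then
$$\sum_\sigma n_\sigma\le2s+\sum_\sigma(n_\sigma-2)a_\sigma=2s+2(m-a).$$
Write the two sequences with a blank between them, and pad with blanks to length $2s+1+2(m-a)$. The alphabet has $2s+1\le3s$ symbols, so there are at most $(3s)^{3s+2(m-a)}$ choices.

4. *The interior vertices of the segments.* We sum (7) over these. A segment of length $r$ from $i$ to $j$ contributes at most
$$(\mathbf Q^r)_{ij}=(\mathbf Q^{1/2}\mathbf Q^{r-1}\mathbf Q^{1/2})_{ij}\le\mu_1^{r-1}\sqrt{Q_{ii}Q_{jj}}\le b\rho^{r},$$
as $\rho\ge1$ for large $N$. The total is at most $b^s\rho^a$.

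We now multiply these bounds. We have $N^Jb^s=N^{1-g}d^s$, $s\le m\le\ell$, and $J\le s+1\le2\ell$. The inequality $u\le\exp(u)$ gives
$$(3s)^{2(m-a)}\rho^a=\rho^m(3s/\sqrt\rho)^{2(m-a)}\le\rho^m\exp(6s\ell/\sqrt\rho).$$
So the pairs with given $g$ and $s$ contribute at most $N^{1-g}\theta^s\rho^m$, where
$$\theta=108\,d\,\ell^6\exp(6\ell/\sqrt\rho).$$
Since $d$ and $\ell$ are $O(\log N)$ and $\rho\to\infty$, we have $\theta=N^{o(1)}$. By (8), the whole sum is at most
$$N\rho^m\sum_{g\ge0}(3g+5)\,\theta^{3g+5}N^{-g}=O(N\theta^5\rho^m).\qquad∎$$

### A.4. Proof of Theorem 3.4

*The good event.* Let $\ell=\lceil3\log N/\log(1+\varepsilon)\rceil$ and
$$Y=\sum_{m=1}^{\ell}\rho^{-m}\Big(\|\mathbf W_m\|_F^2+\|\mathbf R_m\|_F^2+b^{-2}\|\mathbf Q^{1/2}\mathbf W_m\mathbf Q^{1/2}\|_F^2\Big).$$
Each of the three terms in parentheses has the form $\sum_{\gamma,\gamma'}c(\gamma,\gamma')w(\gamma)w(\gamma')$ with deterministic coefficients in $[0,1]$. For the first two, the coefficients are indicators. For the third, they are $b^{-2}Q_{\gamma_0\gamma_0'}Q_{\gamma_m\gamma_m'}$. Lemma 3.3 therefore gives $\mathbb EY\le N^{1+o(1)}$.

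We also have $\mathbb E\exp(\sum_jA_{ij})\le(1+2b)^N\le\exp(2d)$ for each $i$. By Markov's inequality and a union bound, the event
$$Y\le N^{3/2},\qquad\Delta\le2d+2\log N$$
fails with probability at most $N^{-1/2+o(1)}+N^{-1}\le N^{-1/3}$. The rest of the proof is deterministic on this event.

*Inverting the noise.* Let $t_0=1/((1+\varepsilon)\sqrt\rho)$, which is at most $1/4$ for large $N$. For all $t\in[0,t_0]$, the bound on $Y$ and Lemma 3.2 give
$$\|\mathbf G_t\|\le\ell N^{3/4},\qquad\|\mathbf Q^{1/2}\mathbf G_t\mathbf Q^{1/2}-\mathbf Q\|\le\ell bN^{3/4},\qquad\|\mathbf I-\mathbf G_t\mathbf M_t\|\le2N^{-7/4}.$$
By the last bound, $\mathbf M_t$ is invertible throughout $[0,t_0]$. It is symmetric and continuous in $t$, and $\mathbf M_0=\mathbf I$. Hence it is positive definite throughout $[0,t_0]$. Moreover,
$$\|\mathbf M_t^{-1}\|=\|(\mathbf G_t\mathbf M_t)^{-1}\mathbf G_t\|\le2\ell N^{3/4},$$
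$$\|\mathbf M_t^{-1}-\mathbf G_t\|=\|(\mathbf I-\mathbf G_t\mathbf M_t)\mathbf M_t^{-1}\|\le4\ell/N.$$
Put $\eta=N^{-1/5}/2$. Since $\|\mathbf Q\|\le d$, for large $N$ we obtain
$$\|\mathbf Q^{1/2}\mathbf M_t^{-1}\mathbf Q^{1/2}-\mathbf Q\|\le\ell dN^{-1/4}+4\ell d/N\le\eta.\tag{9}$$

*Counting negative eigenvalues.* Let $t=1/\zeta\le t_0$. The error in Lemma 3.1 is at most $N^{-1+o(1)}$, which is less than $\eta/\|\mathbf M_t^{-1}\|$ for large $N$. Therefore
$$(1-\eta)\mathbf M_t-t\mathbf Q\preceq\frac{\mathbf H_\zeta}{\zeta^2-1}\preceq(1+\eta)\mathbf M_t-t\mathbf Q.\tag{10}$$

For $c>0$, Sylvester's law of inertia shows that $n_-(c\mathbf M_t-t\mathbf Q)$ is the number of eigenvalues of $\mathbf M_t^{-1/2}\mathbf Q\mathbf M_t^{-1/2}$ exceeding $c\zeta$. That matrix has the same eigenvalues as $\mathbf Q^{1/2}\mathbf M_t^{-1}\mathbf Q^{1/2}$. By (9) and Weyl's inequality, these lie within $\eta$ of the corresponding eigenvalues of $\mathbf Q$. So (10) gives
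$$\nu\big((1+\eta)\zeta+\eta\big)\le n_-(\mathbf H_\zeta)\le\nu\big((1-\eta)\zeta-\eta\big).$$
Since $\zeta\ge1$, the theorem follows. ∎

### A.5. Proof of Theorem 3.5

(a) We first show that
$$\beta\le\mu_K\qquad\text{and}\qquad\beta\le d_{\min}+1.\tag{11}$$
Write $\mathbf Q=\mathbf V\mathbf B\mathbf V^T$ with $V_{ik}=\psi_i\mathbf 1\{i\in C_k\}$. The columns of $\mathbf V$ are orthogonal and $\mathbf B\succeq\lambda b\mathbf I$, so
$$\mu_K\ge\lambda b\min_k\sum_{i\in C_k}\psi_i^2\ge\beta.$$
Next fix any $k$ and let $S=\sum_{j\in C_k}\psi_j$. For $i\in C_k$, we have $\lambda b\psi_iS\le B_{kk}\psi_iS\le d_i+1$. Hence
$$\beta\le\lambda bd_{\min}N_k\le\sum_{i\in C_k}\frac{\psi_i}{S}\cdot\frac{d_{\min}(d_i+1)}{d_i}\le d_{\min}+1.$$
This proves (11), which is all we use about $\beta$. In the SBM, (11) also holds when $\beta$ is defined from the smallest community $C_K$, because $d_{\min}N_K\le|C_K|$.

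Now let $\zeta\in\mathcal I$ with $\zeta\ge(1+\varepsilon)\sqrt\rho$, so that $\zeta\ge3$ for large $N$. Then $\zeta(\beta-\zeta)\ge d_{\min}-1\ge\beta-2$, which rearranges to
$$\beta-\zeta\ge\frac{\zeta-2}{\zeta-1}\ge\frac12.$$
Thus $\zeta\le\mu_K-1/2\le d$. Since $dN^{-1/5}\to0$, we get $(1+N^{-1/5})\zeta<\mu_K$ for large $N$. Both bounds in Theorem 3.4 then equal $K$.

Finally, $\zeta\le d$ implies $(\zeta/\sqrt d)^{3/2-\delta}\le d^{3/4}\le\frac13\log N$ for large $N$. So $1-N^{-1/3}$ is at least (2).

(b) Under (3) and (4),
$$\beta\ge\lambda b\,\frac{d_{\min}}{d_{\max}}\min_k\sum_{i\in C_k}\psi_i^2=\Theta\Big(\frac{\lambda d}{K}\cdot\frac{d_{\min}}{d_{\max}}\Big)=\omega(\sqrt d).$$
As $d_{\min}\le d$, the interval $\mathcal I$ is nonempty with midpoint $\beta/2$, and the other assertions follow.

It remains to derive (4) when $d_{\max}/d_{\min}=\Theta(1)$. Let $i$ minimize $\psi_i$ over $C_k$, and let $j\in C_k$ have $\psi_j=1$. Row $i$ of $\mathbf Q$ is $\psi_i$ times row $j$, so $d_i\le\psi_i(d_j+B_{kk})$. Also $d_j\ge(|C_k|-1)\psi_iB_{kk}$. Hence
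$$\frac{d_{\min}}{d_{\max}}\le\frac{d_i}{d_j}\le\psi_i+\frac1{|C_k|-1}.$$
Since $\lambda\le1$, condition (3) forces $K=o(\sqrt d)$, so $|C_k|\to\infty$. The degree parameters are therefore bounded below, and (4) holds. ∎

## Appendix B. Counterexamples to the Literal Statement

These examples justify Remark 1. They are not used in Appendix A.

**Example B.1 (no lower bound on $\zeta$).** Take an SBM with two communities of size $n=N/2$, with $B_{11}=B_{22}=b$ and $B_{12}=b/(4n)$. All expected degrees are equal, and (3) and (4) hold. Here $\beta-d_{\min}=b/2>0$, so $\mathcal I$ contains a neighborhood of $1$.

With probability $1-O(e^{-d/15})$, at most one component of the network contains a cycle. This follows in three steps.

- If the graph induced on a community has no component larger than $3n/4$, it has an empty cut with both sides of size at least $n/4$. This has probability at most $2^n\exp(-3dn/32)$.
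- Given a component larger than $3n/4$ in each community, no edge joins the two with probability at most $\exp(-9d/128)$. If they are joined, every other component has fewer than $n/2$ nodes.
- A component with $m$ nodes and a cycle contains a spanning tree and one more edge. So the expected number of such components with $m<n/2$ is at most
$$\sum_{3\le m<n/2}\binom Nm m^mb^m(1-b)^{mn/2}\le\sum_{m\ge3}\big(d\,e^{1-d/4}\big)^m.$$

On a tree with root $o$ and parent map $p$, the Bethe Hessian has no negative eigenvalue, because
$$\mathbf x^T\mathbf H_\zeta\mathbf x=(\zeta^2-1)x_o^2+\sum_{i\ne o}(x_{p(i)}-\zeta x_i)^2.$$
On a connected graph, $\mathbf H_1$ is the Laplacian, and all but one of its eigenvalues are positive. There are finitely many graphs on at most $N$ nodes. So there is a deterministic $\zeta_N>1$ in $\mathcal I$ at which every connected one has at most one negative eigenvalue.

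It follows that $\mathbb P(n_-(\mathbf H_{\zeta_N})=2)=O(e^{-d/15})$. This contradicts (2), which is at least $1-\exp(-d^{-3/4})$.

**Example B.2 ($N_K$ taken from the smallest community).** Let $|C_1|=n+1$, $|C_2|=n$, $B_{11}=B_{22}=b$, and $B_{12}=b/2$. Put $\psi_i=1$ on $C_2$ and at one node of $C_1$, and $\psi_i=1/10$ elsewhere.

With $u=nb$, we have $\lambda=1/2$, $d_{\min}\sim3u/50$, and $bN_2\to20/21$. Using $N_2$ in the definition of $\beta$ gives $\beta\sim u/35$. The resulting interval contains $\zeta=u/50=\omega(\sqrt d)$.

However, $\mu_1/u$ and $\mu_2/u$ converge to the eigenvalues of
$$\begin{pmatrix}1/100&1/20\\1/20&1\end{pmatrix}.$$
One of these is at least $1$ and the other is at most $1/100$. By Theorem 3.4, $n_-(\mathbf H_\zeta)=1\ne K$ with probability tending to one.

**Example B.3 (small degree parameters).** Let $K=1$, $\psi_1=1$, and $\psi_i=d^{-1/3}$ for $i>1$. Then $\lambda=1$, $d_{\min}\sim d^{1/3}$, and $d_{\max}\sim d^{2/3}$, so (3) holds. By (11), every $\zeta\in\mathcal I$ is $O(d^{1/3})$. For each fixed $\delta$, the expression (2) therefore tends to zero on the whole interval.
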